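# Strictly Truthful Data Sharing Without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pays for data must reward larger contributions without making fabrication profitable. Clinton, Zeng, Chen, Zhu and Kandasamy (2025) achieve this exactly when a prior over the data distribution is known. Without a prior, their equilibrium is only $\varepsilon$-approximate, and $\varepsilon$ is as large as the benefit of owning infinitely many genuine points. We eliminate $\varepsilon$ in their frequentist setting. On any infinite dataspace, we give a closed-form mechanism under which truthful reporting is a *strict* Nash equilibrium for the class of all distributions: misreporting even one possible dataset raises an agent's worst-case loss. For every prior and every dominated class, we give a necessary and sufficient condition for exact truthfulness to be compatible with rewarding more data. Finally, we construct a prior-free, exactly truthful mechanism that raises the reward for the $n$th point from $O(1/n^2)$ to $\Omega(1/(n\log N))$, for all $n$ up to the number $N$ of reference points. This is the best uniform rate possible with bounded losses. It lowers the budget needed to induce the collection of $n$ points from order $n^2$ to order $n\log n$.

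## 1 Introduction

Data marketplaces and consortia need contributors, and they attract them with rewards that grow with the contribution. The operator can rarely check where a data point came from. If rewards depend only on volume, a contributor can pad her submission with synthetic points at almost no cost.

The usual remedy is to score each submission against those of the other agents. Clinton et al. [1] made this work for general distributions and arbitrary misreports, using a loss modeled on the Cramér–von Mises (CvM) statistic. Their mechanism is exactly truthful when the designer knows a prior and can compute posteriors. Since both requirements are unrealistic for data such as text and images, they also give a prior-agnostic version.

The guarantee for that version is much weaker. An agent with $n$ points is shown to gain at most $O(1/n)$ by lying, but growing her dataset from $n$ points to infinitely many is also worth only $O(1/n)$. The guarantee thus leaves open that fabrication is as good as any amount of honest work. In addition, one more genuine point is worth only $O(1/n^2)$, which makes data collection expensive to motivate.

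**Our contributions.** We address both issues in the model of [1], with the same strategies and the same notions of equilibrium. We obtain exact, and even strict, truthfulness without a prior. We also determine when exact truthfulness and rewards for more data can coexist, and how large those rewards can be.

### 1.1 Overview of Contributions

**Model.** Each agent holds an i.i.d. sample from an unknown distribution $P$ and may submit any dataset of any size. The mechanism assigns her a loss in $[0,1]$. A Bayesian agent averages her expected loss over a prior $\Pi$. A frequentist agent takes its supremum over a class $\mathcal C$.

**Key technical challenges.** First, an agent can apply any estimator to her data before submitting it. The mechanism must therefore use honest data in an exactly minimax way at every sample size; an optimal rate is not enough. Second, strictness requires punishing a lie told on a single dataset, which may have probability zero under a least favorable prior. Third, squared errors vary only on the scale $1/n$, and magnifying them destroys boundedness.

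**Our methods and results.** In §2 we use a shrunken version of the maximum mean discrepancy (MMD). We prove strictness by planting the misreported dataset in a family of Dirichlet priors. In §3 we show that no one mechanism can serve all priors or all classes, and we characterize the priors and dominated classes that can be served individually. In §4 we use the submission to forecast the whole distribution of a rank, and we apply Ramsey's theorem to show that no manipulation improves this forecast in the worst case.

| Result | Designer knows | Truthfulness | Reward for the $n$th point |
|---|---|---|---|
| [1, Thm. 2] | the prior | exact | positive if some feature is non-degenerate |
| [1, Thm. 3] | no prior or class | $O(1/n)$-approximate | $O(1/n^2)$ |
| Theorem 1 | no prior or class | **strict**, for the class of all distributions | $\Theta(1/n^2)$ |
| Theorem 2 | the prior or dominated class | exact | always positive, **if any truthful mechanism achieves this** |
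| Theorem 3 | no prior or class | **exact**, for all rich classes (Definition 3) | $\Omega(1/(n\log N))$ for $n\le N$, **optimal** |

**Applications.** In §5 we return to two marketplace problems from [1]. We remove the prior from both, and reduce the budget in the second by a factor of order $n/\log n$.

### 1.2 Related Work

**Truthfulness with a known prior.** Peer prediction [2] evaluates one agent's report against another's with a proper scoring rule [3]. This idea has been applied to datasets in [1, 4, 5], and recently by Sim et al. [6], who combine it with collaborative fairness. These mechanisms need an agreed Bayesian model.

**Truthfulness without a prior.** Exact frequentist equilibria are known for normal mean estimation [7, 8]. From these works and [1] we take the principle that the mechanism should perform the optimal estimation for the agent. Wei et al. [9] elicit samples from general distributions with approximate guarantees, and Tay et al. [10] use the MMD to value data.

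**Minimax estimation.** The shrinkage factor in §2 is due to Hodges and Lehmann [11]. Its minimaxity was extended to multinomials [12] and distribution functions [13], and Theorem 1(b) uses the same Dirichlet argument. Kernel mean shrinkage and minimax rates are studied in [14, 15]. Our strictness result needs uniqueness of the minimax estimator at *every* dataset (Lemma 1), which we have not seen in this generality. Its proof is related to Blyth's method [16] and to stepwise Bayes arguments [17].

**Rank methods.** The forecast in §4 is Hill's predictive distribution [18]. Its normalized mean is Aggarwal's invariant estimator [19], whose minimaxity over continuous distributions on $\mathbb R$ is known [20, 21]. Theorem 3(a) is a version of this fact for arbitrary bounded proper scores, several features at once, and smaller classes. The use of Ramsey's theorem to reduce to ordinal rules comes from [22, 23].

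**Review of the prior-agnostic mechanism of [1].** Fix measurable feature maps $\varphi^1,\dots,\varphi^K:\mathcal X\to\mathbb R$. The others' data is split into a point $T$ and two sets $W,Z$. Write $F^k_S$ for the empirical CDF of feature $k$ on a dataset $S$. A submission $Y$ receives the loss
$$\frac1K\sum_{k=1}^K\Big(F^k_{(Y,W)}(\varphi^k(T))-F^k_Z(\varphi^k(T))\Big)^2. \tag{1}$$
Let $t=n+|W|$. Theorem 3 of [1] gives $\varepsilon=\frac14(\frac1t+\frac1{|Z|})$. Appendix D of [1] improves this to $\frac1{6t}$ for continuous features, and shows that one more point lowers the expected loss by at most $\frac1{4t(t+1)}$.

For this mechanism, $\varepsilon$ cannot be zero. Take $\mathcal X=[0,1]$, the identity feature and $W=\emptyset$. Appending the fake points $0$ and $1$ lowers the expected loss by $\frac1{6n}-\frac1{6(n+2)}$ under every continuous $P$, as (6) below shows.

## 2 A Strictly Truthful Mechanism in a Frequentist Setting

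**Setting.** There are $m>2$ agents and a standard Borel dataspace $\mathcal X$ with at least two points. Agent $i$ holds $n_i$ points, and all points are i.i.d. from $P$. A strategy is a measurable, possibly randomized, map $f$ from finite datasets to finite datasets. The truthful strategy is the identity $I$.

A mechanism maps the submissions $Y_1,\dots,Y_m$ to possibly random losses $L_i\in[0,1]$. It is not told the sizes $n_i$. Our mechanisms draw a fixed number of *reference points*, without replacement, from the pooled submissions $Y_{-i}$ of the other agents. They return $L_i=1$ if there are too few, and we assume that the other agents hold enough.

Fix an agent $i$ and let the others be truthful. Write $\ell_P(n,f)$ for her expected loss when she holds $n$ points and plays $f$. A *belief* $\mathcal B$ is either a prior $\Pi$ or a nonempty class $\mathcal C$, and
$$\ell_\Pi(n,f)=\mathbb E_{P\sim\Pi}\,\ell_P(n,f),\qquad \ell_{\mathcal C}(n,f)=\sup_{P\in\mathcal C}\ell_P(n,f).$$

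**Requirements.** The first two requirements are those of [1].

1. *Truthfulness.* The mechanism is $\varepsilon$-truthful at size $n$ if $\ell_{\mathcal B}(n,I)\le\ell_{\mathcal B}(n,f)+\varepsilon$ for all $f$. It is truthful if this holds with $\varepsilon=0$ for all $n\ge1$.
2. *More is better (MIB).* The marginal reward $\Delta(n)=\ell_{\mathcal B}(n,I)-\ell_{\mathcal B}(n+1,I)$ is positive for all $n\ge1$.
3. *Strict truthfulness.* For all $n\ge1$, we have $\ell_{\mathcal B}(n,I)<\ell_{\mathcal B}(n,f)$ whenever there is an $x\in\mathcal X^n$ such that, with positive probability, $f(x)$ is not a reordering of $x$.

*Remark on augmentation.* As in (1), one may append a further set $W$ of the others' points to $Y_i$ before scoring it. A strategy $f$ then becomes the strategy $(x,W)\mapsto(f(x),W)$ of an agent with $n+|W|$ points. All our guarantees therefore carry over with $n+|W|$ in place of $n$, so we take $W=\emptyset$.

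### 2.1 Warm-up when $\mathcal X=\{-1,1\}$

Suppose the mechanism estimates the mean of $P$ from the submission and charges the squared error. If it uses the sample mean, the agent can reduce her worst-case loss by shrinking her data toward zero. The mechanism should therefore do the shrinking itself.

The estimator $\sum_j x_j/(n+\sqrt n)$ has risk $(1+\sqrt n)^{-2}$ under every $P$, and it is minimax [11]. A misreport only produces another estimator, so the mechanism is truthful. It is not strictly truthful, because different datasets can give the same estimate. To obtain strictness, we pass to an embedding in which the estimate determines the dataset.

### 2.2 A General Mechanism with Kernel Embeddings

**Embeddings.** An *embedding* is a measurable map $\Phi$ from $\mathcal X$ to the unit sphere of a separable real Hilbert space. Let $\mu_P=\mathbb E_{X\sim P}\Phi(X)$. For a dataset $y$ of size $n\ge 1$, define
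$$D(y)=\frac1{n+\sqrt n}\sum_{j=1}^n\Phi(y_j),\qquad\text{and set } D(\emptyset)=0.$$

> **Algorithm 1: A shrunken MMD statistic**
>
> **Input:** an embedding $\Phi$. For each agent $i$:
> 1. Draw two reference points $Z,Z'$ from $Y_{-i}$.
> 2. Return $L_i=\frac15\big(1+\langle D(Y_i)-\Phi(Z),\,D(Y_i)-\Phi(Z')\rangle\big)$.

For $d,u,v$ in the unit ball, $\langle d-u,d-v\rangle=\|d-\frac{u+v}2\|^2-\frac14\|u-v\|^2$ lies in $[-1,4]$. Hence $L_i\in[0,1]$. By independence,
$$\ell_P(n,f)=\tfrac15\big(1+\mathbb E\|D(f(X))-\mu_P\|^2\big),\qquad X\sim P^n. \tag{2}$$

**Definition 1.** An embedding is *balanced* if $0$ lies in the closed convex hull of $\Phi(\mathcal X)$. It is *separating* if the family $(\Phi(x))_{x\in\mathcal X}$ is linearly independent. A class $\mathcal C$ is *spread* if for each $\delta>0$ it contains all mixtures of some distributions $Q_1,\dots,Q_M$ with $\frac1M\sum_j\|\mu_{Q_j}-\bar\mu\|^2\ge1-\delta$, where $\bar\mu=\frac1M\sum_j\mu_{Q_j}$.

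On $\mathbb R^d$, take the Gaussian kernel $\langle\Phi(x),\Phi(x')\rangle=e^{-\|x-x'\|^2}$. It is strictly positive definite, so $\Phi$ is separating. The average embedding of $M$ mutually distant points has squared norm close to $1/M$, so $\Phi$ is balanced. Replacing these points by narrow Gaussians shows that any class containing the finite Gaussian mixtures is spread.

Every infinite $\mathcal X$ admits a balanced, separating embedding. Indeed, $\mathcal X$ is Borel isomorphic to $\mathbb N$ or $\mathbb R$, so it has an injective unbounded feature $\varphi^0$. Add any features the designer likes, and apply the Gaussian kernel to $(\varphi^0,\varphi^1,\dots,\varphi^K)$. Computing $L_i$ takes $O(|Y_i|^2+1)$ kernel evaluations.

**Theoretical results.** The following theorem is our main result.

**Theorem 1.** *In Algorithm 1, $\ell_P(n,I)=\frac15\big(1+(1+\sqrt n)^{-2}\big)$ for every $P$, so MIB holds under every belief. Moreover:*

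*(a) If $\Phi$ is balanced and separating, the mechanism is strictly truthful for every class that contains the finitely supported distributions.*

*(b) The mechanism is truthful for every spread class.*

*(c) Under every belief, it is $\frac1{5(1+\sqrt n)^2}$-truthful at size $n$.*

Part (a) has no exceptional null set. A strategy that adds, deletes or alters a point on just one input is strictly worse than honesty. The idea is that $D$ is almost a Bayes estimator for any Dirichlet prior of total mass $\sqrt n$ whose base measure has mean embedding near zero. This leaves room to place small atoms at the points of any chosen dataset. The proof is in Appendix A.

## 3 Arbitrary Priors and Classes

One might hope for a single mechanism that is exactly truthful under all beliefs. This is impossible if more data is ever to be rewarded.

**Proposition 1.** *Suppose a mechanism is $\varepsilon$-truthful at size $n$ for every class of two distinct distributions that are not mutually singular, or for the uniform prior on every such pair. Then*
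$$\varepsilon\ge\ell_P(n,I)-\ell_P(n',I)\qquad\text{for all $P$ and $n'$.}$$
*In particular, a mechanism that is truthful for all of these classes, or all of these priors, violates MIB under every belief.*

Thus Theorem 1(c) is the best possible bound for a mechanism with the same honest losses. Exact truthfulness requires either a condition on the belief or knowledge of it. We now show that knowledge suffices, apart from one unavoidable obstruction.

**Definition 2.** A belief is *finitely revealing* if, for some $n\ge1$, there is a measurable map $g$ from $\mathcal X^n$ to distributions with $g(X)=P$ almost surely for $X\sim P^n$. This is required for every $P\in\mathcal C$, or for $\Pi$-almost every $P$.

Under such a belief an agent can produce new points without error. This is an exact form of sample amplification [24].

Let $E_1,E_2,\dots$ enumerate a countable algebra generating the $\sigma$-algebra of $\mathcal X$, with repetitions allowed. Define
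$$\Phi^*(x)=\big(2^{-j/2}(2\cdot\mathbf 1_{E_j}(x)-1)\big)_{j\ge1}\in\ell^2.$$
For this embedding, $P\mapsto\mu_P$ is injective. The *risk* of a measurable estimator $d$ from $\mathcal X^n$ to the unit ball is $\mathbb E\|d(X)-\mu_P\|^2$, averaged over $\Pi$ or maximized over $\mathcal C$. Let $\rho_n$ be the infimum of the risk.

A class is *dominated* if its members have densities with respect to one $\sigma$-finite measure. This covers every class of Lebesgue densities and every class on a countable dataspace.

> **Algorithm 2: A mechanism for a known belief**
>
> **Input:** a prior or a dominated class.
> 1. For each $n\ge1$, let $d_n$ be an estimator with risk $\rho_n$. Set $d_0=0$.
> 2. Run Algorithm 1 with $\Phi^*$, using $d_{|Y_i|}(Y_i)$ in place of $D(Y_i)$.

**Theorem 2.** *For every prior and every dominated class, Algorithm 2 is well defined and truthful, and $\Delta(n)\ge\frac{\rho_n^2}{5(1+\rho_n)}$. The following are equivalent:*

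*(i) Algorithm 2 satisfies MIB;*

*(ii) some mechanism satisfies both truthfulness and MIB;*

*(iii) the belief is not finitely revealing.*

*For a dominated class, (iii) holds if and only if the class contains two distinct distributions that are not mutually singular.*

The proofs are in Appendix B. In the Bayesian setting, (iii) replaces the sufficient condition of [1, Theorems 1 and 2] by a necessary and sufficient one.

The two conditions differ. Let $P=\sum_{j\ge1}2^{-j}\delta_{j+\omega_j/2}$, where the $\omega_j$ are independent fair bits. For independent $Z,T\sim P$, we have $\Pr(Z\le T\mid T,P)=1-2^{-\lfloor T\rfloor}$. This prior is therefore degenerate in the sense of [1, Definition 1], although no finite sample reveals $P$.

## 4 A Rank-Based Mechanism with Optimal Marginal Rewards

Both (1) and Algorithm 1 have $\Delta(n)=O(1/n^2)$. They score a point estimate, so their expected loss moves through only a small part of $[0,1]$. We now score a full predictive distribution.

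**Orders and forecasts.** Take arbitrary feature maps $\varphi^1,\dots,\varphi^K$ and an injective feature $\varphi^0$. Write $x\prec_kx'$ if $(\varphi^k(x),\varphi^0(x))$ is lexicographically smaller than $(\varphi^k(x'),\varphi^0(x'))$. The mechanism orders copies of the same point by attaching an independent uniform tag to each data point.

Fix $N\ge1$. For $0\le a\le n$, let $q_{n,a}$ be the law of $\mathrm{Bin}(N,\theta)$ when $\theta\sim\mathrm{Beta}(a+1,n-a+1)$:
$$q_{n,a}(b)=\binom{a+b}{b}\binom{n-a+N-b}{N-b}\Big/\binom{n+N+1}{N}.$$

A *proper score* is a function $S(q,b)\in[0,1]$ of a distribution $q$ on $\{0,\dots,N\}$ and an outcome $b$, such that $\mathbb E_{b\sim p}S(p,b)\le\mathbb E_{b\sim p}S(q,b)$ for all $p,q$. We use two such scores. Let $u$ be uniform on $\{0,\dots,N\}$, and put $\tilde q=(q+u)/2$ and $\Lambda=\ln(2N+2)$. Define
$$S_{\rm sq}(q,b)=\frac{(\mathrm{mean}(q)-b)^2}{N^2},\qquad S_{\log}(q,b)=-\frac1{2\Lambda}\Big(\ln\tilde q(b)+\sum_{j=0}^Nu(j)\ln\tilde q(j)\Big).$$

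> **Algorithm 3: A rank-based statistic**
>
> **Input:** the feature maps, an integer $N$ and a proper score $S$. For each agent $i$:
> 1. Draw reference points $T,Z_1,\dots,Z_N$ from $Y_{-i}$.
> 2. For each $k\in[K]$, let $A_k$ count the points of $Y_i$ that precede $T$ in order $k$. Let $B_k$ count the points $Z_j$ that do so.
> 3. Return $L_i=\frac1K\sum_kS(q_{|Y_i|,A_k},B_k)$.

With $S_{\rm sq}$, the $k$th term is $\big(\frac{A_k+1}{|Y_i|+2}-\frac{B_k}N\big)^2$. Up to tie-breaking, this is (1) with Laplace's rule of succession in place of the empirical CDF.

**Definition 3.** A class $\mathcal C$ is *rich* if, for every $M$ and $\delta>0$, there are distributions $Q_1,\dots,Q_M$ and directions $<_k\,\in\{\prec_k,\succ_k\}$ with the following properties.

1. For all $k$ and $j<j'$, independent draws $V\sim Q_j$ and $V'\sim Q_{j'}$ satisfy $V<_kV'$ with probability at least $1-\delta$.
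2. The uniform mixture of every nonempty subfamily of the $Q_j$ belongs to $\mathcal C$.

For example, the finite mixtures of $\mathcal N(\theta,1)$, $\theta\in\mathbb R$, are rich for the identity feature, since the means can be placed far apart. The usual nonparametric classes are rich for every choice of features.

**Proposition 2.** *For arbitrary feature maps, a class is rich if it contains either (a) the uniform distributions on all nonempty finite subsets of some infinite set, or (b) all conditionals $P_0(\cdot\mid E)$, $P_0(E)>0$, of some non-atomic $P_0$.*

**Theorem 3.** *In Algorithm 3, the honest loss $\ell_P(n,I)=R(n)$ does not depend on $P$. The following hold for all $n\ge0$.*

*(a) For every proper score, every rich class $\mathcal C$ and every strategy $f$, we have $\ell_{\mathcal C}(n,f)\ge R(n)$. Hence the mechanism is truthful for every rich class.*

*(b) With $S_{\rm sq}$, we have $R(n)=\frac1{6(n+2)}+\frac1{6N}$. The mechanism is also $\frac1{6(n+2)}$-truthful at size $n$ under every belief.*

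*(c) With $S_{\log}$,*
$$\Delta(n)\ge\frac{N}{44\,(n+2)(n+N+2)\ln(2N+2)}.$$

The proofs are in Appendix C. Parts (a) and (b), together with augmentation, strengthen each conclusion of [1, Theorem 3]. Under every belief, MIB holds and $\varepsilon$ is smaller than both bounds recalled in §1.2. On rich classes, $\varepsilon$ is zero.

Part (c) gives $\min_{1\le n\le N}n\Delta(n)=\Omega(1/\ln(N+1))$. This is optimal up to a constant, even if the data could be verified. Indeed, any loss in $[0,1]$ satisfies $\sum_{n=1}^N\Delta(n)\le1$, and so
$$\min_{1\le n\le N}n\Delta(n)\le\Big(\sum_{n=1}^N\frac1n\Big)^{-1}\le\frac1{\ln(N+1)}.$$

## 5 Applications to Data Sharing Problems

As in [1], we pay agent $i$ the amount $\kappa(1-L_i)$. Payments are then nonnegative, and their total never exceeds $m\kappa$. The Gaussian marketplace of [8], by contrast, allows negative payments.

**1. Purchasing existing data.** A buyer with a fixed budget wishes to acquire datasets that the agents already hold [4, 1]. Algorithm 1, with a balanced and separating embedding, makes honest submission a strict equilibrium for the class of all distributions. It needs no prior and no posterior computation.

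**2. Incentivizing data collection at a cost.** Now each agent also chooses how many points $n\ge0$ to collect, at a cost of $c>0$ per point. Her utility is her worst-case expected payment minus $cn$. The buyer wants at least $n^*\ge2$ genuine points from each agent.

**Proposition 3.** *Let $\mathcal C$ be rich. Run Algorithm 3 with $S_{\log}$, $N=n^*$ and $\kappa=264\,c\,n^*\ln(2n^*+2)$. Then there is a Nash equilibrium in which every agent collects at least $n^*$ points, reports truthfully and has nonnegative utility.*

*With the loss (1), such an equilibrium requires $\kappa\ge4c\,n^*(n^*-1)$. With any payments in $[0,\kappa]$, it requires $\kappa\ge c\,n^*$.*

The proof is in Appendix D.

## 6 Conclusion

Exact truthfulness in data sharing does not need a prior. In the frequentist setting, closed-form mechanisms can make honesty the unique best response up to reordering, or reward additional data at the optimal rate. For a known prior or dominated class, the only obstruction is that finitely many points may reveal the distribution.

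*Limitations.* Strictness and optimal rewards are achieved by different mechanisms, and we do not know whether they can be combined. Algorithms 1 and 3 are exact for worst-case agents. An agent with a narrow belief may still gain by lying, as Proposition 1 makes unavoidable, and the hard distributions in Theorem 3 have very many components. Algorithm 2 need not be efficient, and Theorem 2 does not cover undominated classes. As in [1], untruthful equilibria are not excluded.

## A Proofs omitted from Section 2

Let $n\ge1$, $a=\sqrt n$ and $r_n=(1+a)^{-2}$. For $X\sim P^n$, the bias–variance decomposition gives
$$\mathbb E\|D(X)-\mu_P\|^2=\frac{n(1-\|\mu_P\|^2)+a^2\|\mu_P\|^2}{(n+a)^2}=r_n. \tag{3}$$

**Lemma 1.** *Let $\Phi$ be balanced, and let $d$ be a possibly randomized estimator from $\mathcal X^n$ to the unit ball. Suppose $\mathbb E\|d(X)-\mu_P\|^2\le r_n$ for every finitely supported $P$. Then, for every $x\in\mathcal X^n$, we have $d(x)=D(x)$ almost surely.*

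*Proof.* Let $g(x)=\mathbb E\|d(x)-D(x)\|^2\in[0,4]$, where the expectation is over the randomness of $d$. Fix $x^*\in\mathcal X^n$. We show that $g(x^*)=0$.

*A family of priors.* Take $\eta>0$ and a finitely supported distribution $\beta=\sum_b\beta_b\delta_{v_b}$ with all $\beta_b>0$. Introduce $n$ *special* labels $1,\dots,n$, where label $s$ carries the point $x^*_s$ and the parameter $\eta$. For each $b$, introduce an *ordinary* label carrying the point $v_b$ and the parameter $a\beta_b$. Different labels may carry the same point.

Draw label probabilities $p$ from the Dirichlet distribution with these parameters, and let $P$ be the induced distribution on $\mathcal X$. Draw labels $J=(J_1,\dots,J_n)$ i.i.d. from $p$, and let $X$ consist of their points. Given $p$, we have $X\sim P^n$. By conjugacy (Appendix E),
$$\hat\mu:=\mathbb E[\mu_P\mid J]=\frac{(n+a)D(X)+a\mu_\beta+\eta\sum_s\Phi(x_s^*)}{n+a+n\eta}.$$
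It follows that $\|\hat\mu-D(X)\|\le\|\mu_\beta\|+2\eta$.

Average the hypothesis and (3) over the prior. Since $d(X)$ is independent of $p$ given $J$,
$$\begin{aligned}0&\ge\mathbb E\|d(X)-\mu_P\|^2-\mathbb E\|D(X)-\mu_P\|^2\\&=\mathbb Eg(X)+2\,\mathbb E\langle d(X)-D(X),\,D(X)-\hat\mu\rangle\\&\ge\mathbb Eg(X)-2(\|\mu_\beta\|+2\eta)\,\mathbb E\sqrt{g(X)}.\end{aligned}\tag{4}$$

*Separating the roles of $\beta$ and $\eta$.* Define the *pattern* $\sigma\in\{0,1,\dots,n\}^n$ by replacing each ordinary label in $J$ with $0$. Consider a label sequence with counts $c_s$ for the special labels and $c'_b$ for the ordinary ones, and let $c_0=\sum_bc'_b$. Writing $z^{(c)}$ for the rising factorial, its probability is
$$\frac{a^{(c_0)}\prod_{s=1}^n\eta^{(c_s)}}{(a+n\eta)^{(n)}}\cdot\frac{\prod_b(a\beta_b)^{(c'_b)}}{a^{(c_0)}}.$$
The second factor sums to one over all ways of filling the $c_0$ ordinary positions. So the first factor is the probability $\pi_\eta(\sigma)$ of the pattern. It is positive and does not depend on $\beta$.

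The second factor is the law of $J$ given $\sigma$, and it does not depend on $\eta$. Hence neither does $e_\sigma(\beta):=\mathbb E[g(X)\mid\sigma]$. Applying Jensen's inequality within each pattern, (4) gives
$$\sum_\sigma\pi_\eta(\sigma)\Big(e_\sigma(\beta)-2(\|\mu_\beta\|+2\eta)\sqrt{e_\sigma(\beta)}\Big)\le0.$$

*Taking limits.* Since $\Phi$ is balanced, there is a sequence of finitely supported $\beta$ with $\mu_\beta\to0$. There are finitely many patterns, so along a subsequence each $e_\sigma(\beta)$ converges to some $e_\sigma\in[0,4]$. These limits do not depend on $\eta$, and
$$\sum_\sigma\pi_\eta(\sigma)\sqrt{e_\sigma}\,\big(\sqrt{e_\sigma}-4\eta\big)\le0\qquad\text{for every }\eta>0.$$
Suppose some $e_\sigma$ is positive. Choose $\eta$ so that $4\eta$ is smaller than every positive $\sqrt{e_\sigma}$. Then all terms are nonnegative and at least one is positive, a contradiction. So every $e_\sigma$ is zero.

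The pattern $\sigma=(1,\dots,n)$ forces $X=x^*$, so for this pattern $e_\sigma(\beta)=g(x^*)$ for all $\beta$. Therefore $g(x^*)=0$. ∎

**Proof of Theorem 1.** The formula for the honest loss follows from (2) and (3). Part (c) follows because (2) is at least $1/5$ for every strategy.

*(a)* We first check that $D(y)$ determines $y$ up to reordering. By linear independence, it determines the coefficient of each $\Phi(x)$. These coefficients sum to $\sqrt{|y|}/(1+\sqrt{|y|})$, which determines $|y|$. The individual coefficients then give the multiplicities.

Now suppose $\ell_{\mathcal C}(n,f)\le\ell_{\mathcal C}(n,I)$. By (2), the estimator $d=D\circ f$ satisfies the hypothesis of Lemma 1. Thus, for every $x\in\mathcal X^n$, almost surely $D(f(x))=D(x)$, and so $f(x)$ is a reordering of $x$. This is the contrapositive of strict truthfulness. A strategy that only reorders has the honest loss, so truthfulness holds as well.

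*(b)* Take $Q_1,\dots,Q_M$ from Definition 1 and write $\mu_j=\mu_{Q_j}$. Let $P=\sum_jp_jQ_j$ with $p\sim\mathrm{Dir}(a/M,\dots,a/M)$. Generate each $X_l$ by drawing a label $J_l\sim p$ and then a point from $Q_{J_l}$.

Given $J$, the submission is independent of $p$. So the average squared error of $D(f(X))$ is at least that of
$$\hat\mu=\mathbb E[\mu_P\mid J]=\frac{\sum_l\mu_{J_l}+a\bar\mu}{n+a}.$$
Conditionally on $p$, and using $a^2=n$,
$$\mathbb E\big[\|\hat\mu-\mu_P\|^2\mid p\big]=\frac{n\sum_jp_j\|\mu_j-\mu_P\|^2+a^2\|\mu_P-\bar\mu\|^2}{(n+a)^2}=r_n\sum_jp_j\|\mu_j-\bar\mu\|^2.$$
Since $\mathbb Ep_j=1/M$, the average is at least $(1-\delta)r_n$. The prior is supported on $\mathcal C$, so $\ell_{\mathcal C}(n,f)\ge\frac15(1+(1-\delta)r_n)$. Let $\delta\to0$. ∎

## B Proofs omitted from Section 3

**Proof of Proposition 1.** Fix $P$ and $n'$. Choose $Q\ne P$, and let $P_\delta=(1-\delta)P+\delta Q$ for $0<\delta<1$. Then $P$ and $P_\delta$ are distinct and not mutually singular. Let $\mathcal B$ be this pair, or the uniform prior on it.

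If the agents hold $s$ points in total, the joint laws of their data under $P$ and $P_\delta$ are within $s\delta$ in total variation. Hence $|\ell_{\mathcal B}(n,f)-\ell_P(n,f)|\le s\delta$ for every strategy $f$.

Let $f$ discard its input and submit $n'$ fresh draws from $P$. Then $\ell_P(n,f)=\ell_P(n',I)$, so $\varepsilon\ge\ell_P(n,I)-\ell_P(n',I)-2s\delta$. Let $\delta\to0$.

If $\varepsilon=0$ at all sizes, it follows that $\ell_P(n,I)$ is constant in $n\ge1$ for each $P$. Then $\Delta(n)=0$ under every belief. ∎

**Proof of Theorem 2.**

*Existence of $d_n$.* For a prior, take the posterior mean of $\mu_P$. For a dominated class, we may take the dominating measure $\nu$ to be a probability measure. The set
$$\mathcal U=\{d\in L^2(\nu^n;\ell^2):\|d\|\le1\text{ a.e.}\}$$
is closed, bounded and convex, so it is weakly compact.

For each $P\in\mathcal C$, the map $d\mapsto\mathbb E\|d(X)-\mu_P\|^2$ is convex on $\mathcal U$. It is also norm-continuous, because convergence in $L^2(\nu^n)$ implies convergence in $P^n$-probability and the integrand is bounded. It is therefore weakly lower semicontinuous. So is the supremum over $P$, which consequently attains its minimum on $\mathcal U$.

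*Truthfulness.* Identity (2) holds with $d_{|y|}(y)$ in place of $D(y)$. A strategy $f$ yields the randomized estimator $d_{|f(X)|}(f(X))$, which is based on $n$ points. Averaging out its randomness does not increase its risk, so that risk is at least $\rho_n$. Honest reporting attains $\rho_n$.

*Marginal reward.* For $\lambda\in[0,1]$, consider the estimator $(1-\lambda)d_n(X_1,\dots,X_n)+\lambda\Phi^*(X_{n+1})$. Given $P$, the vector $\Phi^*(X_{n+1})-\mu_P$ is centered and independent of the first $n$ points, and its second moment is at most one. Thus $\rho_{n+1}\le(1-\lambda)^2\rho_n+\lambda^2$.

Choosing $\lambda=\rho_n/(1+\rho_n)$ gives $\rho_{n+1}\le\rho_n/(1+\rho_n)$. The bound follows because $\Delta(n)=(\rho_n-\rho_{n+1})/5$.

*(iii) implies (i).* If MIB fails, then $\rho_n=0$ for some $n\ge1$. So $d_n(X)=\mu_P$ almost surely, for every $P\in\mathcal C$ or for $\Pi$-almost every $P$. The map $P\mapsto\mu_P$ is a Borel injection between standard Borel spaces, so it has a Borel left inverse (Appendix E). Composing this inverse with $d_n$ shows that the belief is finitely revealing.

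*(i) implies (ii).* This holds because Algorithm 2 is truthful.

*(ii) implies (iii).* Suppose $g$ reveals $P$ from $n$ points. Let $f$ append to $X$ one draw from $g(X)$. Given $P$, the submission has law $P^{n+1}$ and is independent of the others' data. So $\ell_{\mathcal B}(n,f)=\ell_{\mathcal B}(n+1,I)$ in any mechanism, and truthfulness forces $\Delta(n)\le0$.

*Dominated classes.* If $P\neq Q$ are not mutually singular, then neither are $P^n$ and $Q^n$. The disjoint events $\{g=P\}$ and $\{g=Q\}$ then cannot have probability one under $P^n$ and $Q^n$ respectively.

Conversely, suppose the members of $\mathcal C$ are pairwise singular. The sets $\{dP/d\nu>0\}$ have positive $\nu$-measure and pairwise null intersections, so $\mathcal C$ is countable. After removing a null set, these sets are disjoint. A single point then reveals $P$. ∎

## C Proofs omitted from Section 4

**Proof of Proposition 2.** Call two sets *comparable* if, for each $k$, one lies entirely below the other in $\prec_k$. We first find arbitrarily many pairwise comparable sets. In case (a), use singletons.

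In case (b), start with arbitrarily many disjoint sets of positive measure. Fix two of them, $E$ and $E'$, and an index $k$. Consider independent draws from $P_0(\cdot\mid E)$ and $P_0(\cdot\mid E')$.

- Suppose their $\varphi^k$-values differ with positive probability. Then some rational number strictly separates these values, in a fixed direction, with positive probability. Restrict $E$ and $E'$ to the corresponding sides of that number.
- Otherwise, $\varphi^k$ equals one constant almost everywhere on $E\cup E'$. Discard the exceptional null set and apply the same argument to $\varphi^0$, whose two values always differ.

In both cases the sets keep positive measure. Shrinking preserves earlier separations, so repeating this for all pairs and all $k$ makes the sets pairwise comparable.

Number the sets, and color each pair $j<j'$ by its $K$ directions of comparison. If we began with enough sets, Ramsey's theorem gives $M$ of them whose pairs all have the same color.

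In case (a), let the $Q_j$ be the corresponding point masses. In case (b), use non-atomicity to shrink the $M$ sets to equal measure, and let the $Q_j$ be the conditionals on them. A uniform mixture of these is the conditional on a union. In both cases Definition 3 holds, with probability one in its first condition. ∎

**Proof of Theorem 3.**

*The honest loss.* Fix $k$. Let $\theta$ be the conditional probability, given $T$ and its tag, that a fresh tagged draw from $P$ precedes $T$. Tagged draws are exchangeable and almost surely untied, so $\mathbb E\theta^j=1/(j+1)$ for all $j$. Hence $\theta$ is uniform on $[0,1]$.

Under honest reporting, $(A_k,B_k)$ therefore has the law of $(A,B)$ in the model
$$\theta\sim\mathrm{Unif}[0,1],\qquad A\sim\mathrm{Bin}(n,\theta),\quad B\sim\mathrm{Bin}(N,\theta)\quad\text{independently given }\theta. \tag{5}$$
Thus $R(n)=\mathbb ES(q_{n,A},B)$ for every $P$. In this model, $A$ is uniform on $\{0,\dots,n\}$, and $B$ has law $q_{n,A}$ given $A$.

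*(a)* Fix $f$ and $\delta>0$. Let $s=n+N+1$, and fix an integer $h\ge s$. Let $Q_1,\dots,Q_M$ be as in Definition 3, with $M$ chosen below.

For a set $J=\{j_1<\dots<j_{n+1}\}\subseteq[M]$ and a permutation $\tau$ of $[n+1]$, consider the following experiment. Independently draw $X_l\sim Q_{j_{\tau(l)}}$ for $l\le n$ and $T\sim Q_{j_{\tau(n+1)}}$. Set $Y=f(X)$ and compute $A_k$ as in Algorithm 3. Define
$$\psi_k(J,\tau,b)=\mathbb E\,S(q_{|Y|,A_k},b)\in[0,1].$$

Color $J$ by the array $(\lfloor\psi_k(J,\tau,b)/\delta\rfloor)_{k,\tau,b}$. The number of colors is bounded in terms of $n,N,K,\delta$ alone. By Ramsey's theorem, we can choose $M$, before choosing the $Q_j$, so that some $H\subseteq[M]$ of size $h$ has all its $(n+1)$-subsets of the same color. Fix one such subset $J_0$.

Let $P=\frac1h\sum_{j\in H}Q_j$, which belongs to $\mathcal C$. Generate the $s$ points $X_1,\dots,X_n,T,Z_1,\dots,Z_N$ by first drawing independent uniform labels from $H$. The labels are distinct with probability at least $1-s^2/h$. Write $\mathbb E'$ for expectation conditional on this event, and let $(J,\tau)$ describe the labels of $(X,T)$.

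If $<_k$ is $\prec_k$, let $A'_k$ and $B'_k$ count the labels of $X$ and of $Z$ that are smaller than the label of $T$. Otherwise, let them count the larger labels. By Definition 3, the conditional probability that $B_k\ne B'_k$ is at most $N\delta$.

Given all the labels, $B'_k$ is fixed and $(|Y|,A_k)$ has the law used to define $\psi_k(J,\tau,\cdot)$. Since $J$ and $J_0$ have the same color,
$$\mathbb E'S(q_{|Y|,A_k},B_k)\ \ge\ \mathbb E'\psi_k(J,\tau,B'_k)-N\delta\ \ge\ \mathbb E'\psi_k(J_0,\tau,B'_k)-(N+1)\delta.$$

The relative order of the $s$ labels is uniformly random, as it is for $s$ independent uniform variables on $[0,1]$. For such variables, given the relative order of the first $n+1$, the one of rank $a+1$ has law $\mathrm{Beta}(a+1,n-a+1)$. It follows that $A'_k$ is a uniformly distributed function of $\tau$, and that $B'_k$ has law $q_{n,A'_k}$ given $\tau$. By symmetry, this holds for either direction $<_k$.

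For fixed $\tau$, the function $\psi_k(J_0,\tau,\cdot)$ is an average of functions $S(q,\cdot)$. Properness, applied conditionally on $\tau$, therefore gives
$$\mathbb E'\psi_k(J_0,\tau,B'_k)\ge\mathbb E'S(q_{n,A'_k},B'_k)=R(n).$$
Averaging over $k$ and removing the conditioning, we obtain
$$\ell_{\mathcal C}(n,f)\ge\ell_P(n,f)\ge R(n)-(N+1)\delta-s^2/h.$$
Let $\delta\to0$ and $h\to\infty$.

*(b)* The score $S_{\rm sq}$ is proper because the mean minimizes squared error. In model (5), put
$$r=n+2,\qquad \xi=\theta(1-\theta),\qquad \gamma=1-2\theta,\qquad v=\frac1N+\frac1r.$$
Write $V=\frac BN-\frac{A+1}r=U_1+U_2$, where
$$U_1=\frac{B-N\theta}N,\qquad U_2=-\frac{(A-n\theta)+\gamma}r.$$
Given $\theta$, these are independent and $U_1$ is centered. Since $\mathbb E\xi=\frac16$ and $\mathbb E\gamma^2=\frac13$,
$$R(n)=\mathbb EV^2=\frac1{6N}+\frac{n/6+1/3}{r^2}=\frac v6. \tag{6}$$

Under any strategy and any $P$, the count $B_k$ is $\mathrm{Bin}(N,\theta)$ given $Y$, $T$ and their tags. So $\ell_P(n,f)\ge\mathbb E\xi/N=\frac1{6N}$, and the gain from lying is at most $\frac1{6r}$ under every belief.

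*(c)* Since $\frac1{2N+2}\le\tilde q(b)\le1$, the score $S_{\log}$ takes values in $[0,1]$. Writing $\mathrm{Ent}$ for Shannon entropy, we have
$$\mathbb E_{b\sim p}S_{\log}(q,b)=\big(\mathrm{Ent}(\tilde p)+\mathrm{KL}(\tilde p\,\|\,\tilde q)\big)/\Lambda,$$
so the score is proper.

Extend model (5) by one more conditionally independent observation $\zeta\sim\mathrm{Bern}(\theta)$. Put $q=q_{n,A}$ and $q'=q_{n+1,A+\zeta}$. Given $(A,\zeta)$, the law of $B$ is $q'$. Pinsker's inequality, the identity $\mathrm{TV}(\tilde q',\tilde q)=\frac12\mathrm{TV}(q',q)$ and Jensen's inequality give
$$\Lambda\,\Delta(n)=\mathbb E\,\mathrm{KL}(\tilde q'\,\|\,\tilde q)\ge\tfrac12\big(\mathbb E\,\mathrm{TV}(q',q)\big)^2. \tag{7}$$

Given $A$, the expectation of $\mathrm{TV}(q',q)$ is the total variation distance between the joint law of $(\zeta,B)$ and the product of its marginals. We compute this distance by conditioning on $B$ instead of $\zeta$:
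$$\begin{aligned}\mathbb E\,\mathrm{TV}(q',q)&=\mathbb E\big|\Pr(\zeta=1\mid A,B)-\Pr(\zeta=1\mid A)\big|\\&=\mathbb E\Big|\frac{A+B+1}{N+r}-\frac{A+1}r\Big|=\frac N{N+r}\,\mathbb E|V|.\end{aligned}\tag{8}$$

It remains to bound $\mathbb E|V|$ from below, which we do through the fourth moment. The second, third and fourth central moments of $\mathrm{Bin}(n,\theta)$ are $n\xi$, $n\xi\gamma$ and $3n^2\xi^2+n\xi(1-6\xi)$. Also $\mathbb E\xi^2=\mathbb E\xi\gamma^2=\frac1{30}$ and $\mathbb E\gamma^4=\frac15$. Hence
$$\mathbb EU_1^4=\frac1{10N^2}-\frac1{30N^3},\qquad\mathbb EU_1^3U_2=-\frac1{30N^2r},\qquad\mathbb EU_1U_2^3=0,$$
$$\mathbb EU_1^2U_2^2=\frac{n+1}{30Nr^2},\qquad\mathbb EU_2^4=\frac{(n+1)(n+2)}{10r^4}.$$
Expanding $(U_1+U_2)^4$ gives
$$\mathbb EV^4\le\frac1{10N^2}+\frac1{5Nr}+\frac1{10r^2}=\frac{v^2}{10}.$$

By Hölder's inequality and (6),
$$(\mathbb E|V|)^2\ge\frac{(\mathbb EV^2)^3}{\mathbb EV^4}\ge\frac{10v}{216}.$$
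Substituting this into (7) and (8), and using $v=\frac{N+r}{Nr}$, we conclude that
$$\Delta(n)\ge\frac{5N}{216\,r(N+r)\Lambda}\ge\frac N{44\,r(N+r)\Lambda}.\qquad∎$$

## D Proofs omitted from Section 5

**Proof of Proposition 3.** Suppose the others truthfully submit at least $N+1$ points in total. By Theorem 3(a), an agent who collects $n$ points does best by reporting them truthfully. Her utility is then $U(n)=\kappa(1-R(n))-cn$.

For $0\le n<n^*$, Theorem 3(c) gives
$$\Delta(n)\ge\frac{n^*}{44(n^*+1)(2n^*+1)\Lambda}\ge\frac1{264\,n^*\Lambda}=\frac c\kappa.$$
So $U$ is nondecreasing on $\{0,\dots,n^*\}$. Since $U(n)\to-\infty$, it has a maximizer $n^\circ\ge n^*$, and $U(n^\circ)\ge U(0)\ge0$.

If every agent collects $n^\circ$ points and reports truthfully, each agent faces $(m-1)n^\circ\ge N+1$ genuine points from the others. This profile is therefore a Nash equilibrium.

Under the loss (1), an agent who truthfully reports $n\ge n^*$ points must not prefer to collect $n-1$. This requires $c\le\kappa\Delta(n-1)\le\frac\kappa{4n(n-1)}$, which gives the second claim.

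Finally, suppose payments lie in $[0,\kappa]$. Collecting nothing yields nonnegative utility, while collecting at least $n^*$ points yields at most $\kappa-cn^*$. Hence $\kappa\ge cn^*$. ∎

## E Known results

**Dirichlet conjugacy.** Let $p\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_M)$ and $\alpha=\sum_j\alpha_j$. A sequence of $n$ labels drawn i.i.d. from $p$, with counts $c_j$, has probability $\prod_j\alpha_j^{(c_j)}/\alpha^{(n)}$, where $z^{(c)}=z(z+1)\cdots(z+c-1)$. Given this sequence, $p_j$ has mean $(\alpha_j+c_j)/(\alpha+n)$.

**Ramsey's theorem [25].** For all positive integers $t,h,c$ there is an $M$ with the following property. For every coloring of the $t$-subsets of $[M]$ with $c$ colors, some $h$-subset of $[M]$ has all its $t$-subsets of one color.

**Lusin–Souslin theorem [26, §15.A].** An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image. We also use that the probability measures on a standard Borel space form a standard Borel space [26, §17.E].

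**Pinsker's inequality.** With natural logarithms, $\mathrm{KL}(p\,\|\,q)\ge2\,\mathrm{TV}(p,q)^2$, where $\mathrm{TV}(p,q)=\frac12\sum_b|p(b)-q(b)|$.
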